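# Sequential pricing on a line with many single-facility firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers on a line buy one unit from the facility that minimizes price plus distance. Arbib, Pınar and Tonelli studied this market with two firms moving in sequence. We ask what happens when every facility has its own owner and the owners post integer prices one after another, so that the number of decision levels is unbounded.

We answer the question for *local* markets, where the admissible prices do not let a facility match a neighbour's price at the neighbour's own site. If customers are listed individually and no firm moves after two neighbouring firms, as in the left-to-right order, subgame perfect prices can be computed in polynomial time. Pricing the same facilities for a single owner is NP-hard. If a firm's turn may differ by two from its rank on the line, it becomes PSPACE-complete to decide whether the first mover earns anything. The same holds for the left-to-right order when customer multiplicities are written in binary. The hardness results need binary-coded prices, and ties are broken by fixed rules throughout.

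*Keywords:* Pricing; Spatial competition; Sequential games; Multi-level programming; Computational complexity

## 1. Introduction

Arbib, Pınar, and Tonelli (2020) consider a road along which a leader, Firm A, and a follower, Firm B, sell the same service to customers who pay for their own transport. When A holds one facility, they solve the whole three-level game in polynomial time. When A holds two, they show that the reaction of B alone is NP-hard.

In that model B is a chain that sets all its prices at once. Suppose instead that its facilities belong to different firms, which post prices in turn. Each firm now chooses just one number, but each firm also adds a level to the game. It is not clear which effect prevails. We show that this depends on how the order of moves relates to the order of the sites.

We take sites as given and prices as integer multiples of a currency unit. Most of the paper concerns *local* markets, in which admissible prices of adjacent facilities differ by less than the transport cost between them. This holds, for example, under a price ceiling below the cost of travelling from one facility to the next. There are two main results.

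(i) Call the order of moves *outward* if no firm moves after two neighbouring firms. In a local market with an outward order and individually listed customers, equilibrium prices can be computed in polynomial time for any number of firms (Theorem 8). The single-owner problem in such markets is NP-hard (Proposition 4), so adding levels makes the problem easier.

(ii) In local markets, deciding whether the first mover has positive revenue is PSPACE-complete for the order $1,2,5,3,4,8,6,7,\dots$, even with at most 75 customers between adjacent facilities (Theorem 12). It is also PSPACE-complete for the order $1,2,3,\dots$ if the number of customers at a point is written in binary (Theorem 13). Both results carry over to unbounded integer prices when a competitor with given prices is present (Corollary 14).

Result (i) rests on a property of revenue maximization (Lemma 6). However irregular the demand that a firm faces from its successors, the demand that its optimal reaction leaves to its predecessor has only polynomially many steps. The size of the demand functions therefore does not compound from level to level.

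Together with a simple dynamic program (Proposition 3), these results give Table 1.

**Table 1.** Deciding whether the first mover has positive revenue in a local market.

| Order | Unary prices | Binary prices, customers listed individually | Binary prices and multiplicities |
|---|---|---|---|
| Outward | polynomial | **polynomial** | **PSPACE-complete** |
| Arbitrary | polynomial | **PSPACE-complete** | PSPACE-complete |

Section 2 discusses earlier work and Section 3 defines the game. Section 4 collects basic facts about local markets. Sections 5 and 6 prove (i) and (ii), and Section 7 lists what remains open.

## 2. Literature review

The question touches spatial competition, multi-level optimization and algorithmic game theory.

The market is that of Hotelling (1929). As d'Aspremont, Gabszewicz, and Thisse (1979) showed, a firm's ability to undercut a rival at the rival's own site can destroy price equilibrium. Such undercutting is often excluded by assumption (Eaton & Lipsey, 1978; Novshek, 1980), and our locality condition does so through the price ranges. Sequential moves by many firms have mostly been studied for locations (Prescott & Visscher, 1977; Economides, Howell, & Meza, 2002). Anderson (1987) treats price leadership in a spatial duopoly. Hinnosaar (2019) characterizes sequential prices of many firms that sell complementary inputs under a smooth demand.

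Multi-level linear programs climb the polynomial hierarchy as levels are added (Jeroslow, 1985; Sugishita & Carvalho, 2026). Two-level pricing can already be $\Sigma_2^p$-complete when the buyer solves an NP-hard problem (Grüne, Henke, Rotenberg, & Wulf, 2025). Paes Leme, Syrgkanis, and Tardos (2012) prove PSPACE-completeness for sequential scheduling and congestion games. Our game is much more restricted than these: each player chooses one price, and its revenue depends only on that price and those of its two neighbours.

Simultaneous price competition on graphs is studied by Babaioff, Lucier, and Nisan (2013) and Hajiaghayi and Shin (2026). The plan of passing a piecewise description of best responses along a path, and bounding its size, appears for two-action graphical games in Elkind, Goldberg, and Goldberg (2006). Our bound uses a different argument and does not depend on the length of the path.

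The closest work is Arbib et al. (2020). We use their customers and the analogues of their tie-breaking rules, and Proposition 4 adapts their knapsack reduction. Their three-level algorithm allows undercutting and opening costs, so it is not a special case of Theorem 8. Our PSPACE reductions start from the subset-sum game (Travers, 2006; Fearnley & Jurdziński, 2015) and pass through a restricted form of the integer expressions of Stockmeyer and Meyer (1973). We know of no earlier complexity result for sequential pricing by arbitrarily many firms on a line.

## 3. General assumptions and problem statement

There are $m$ facilities at rational positions $p_1<\dots<p_m$, and $n$ unit-demand customers at rational positions $p^i$. Customers may share a position. They are listed individually unless we say that multiplicities are binary. Intervals of prices are intervals of integers.

### 3.1. Firms' decisions

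**Assumption 1.** The price $\pi_k$ of facility $k$ is an integer in $\Pi_k=[L_k,U_k]$, where $0\le L_k\le U_k$ are integers given in binary.

A facility with $L_k=U_k$ is *fixed* and represents a competitor whose price is known. The other facilities are *free*. Each free facility belongs to a different firm, with which we identify it. The input includes an order of the firms, and the first firm is the *leader*.

**Assumption 2.** Each firm observes the earlier prices, anticipates the later ones, and maximizes its price times the number of its customers. Among optimal prices it chooses the lowest.

### 3.2. Customers' decisions

**Assumption 3.** Customer $i$ buys from a facility that minimizes $\pi_k+|p_k-p^i|$. Ties go to the facility priced last. Fixed facilities count as priced first, from left to right.

### 3.3. Problem statement

Under these rules backward induction selects one subgame perfect equilibrium, which we call *the equilibrium*.

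**Problem 1.** Compute the equilibrium prices.

**Problem 2.** Decide whether the equilibrium revenue of the leader is positive.

**Observation 1.** Both problems can be solved in polynomial space, also with binary multiplicities. The game tree has depth at most $m$ and moves of polynomial length, so it can be evaluated depth first.

## 4. Local markets on the line

**Definition 1.** A market is *local* if $|\pi_{k+1}-\pi_k|<p_{k+1}-p_k$ for all $k$, all $\pi_k\in\Pi_k$ and all $\pi_{k+1}\in\Pi_{k+1}$.

**Proposition 1.** *In a local market, a customer at a facility site or outside $[p_1,p_m]$ always buys from the nearest facility. For a customer strictly between adjacent facilities $j$ and $k$, there is an integer $t$ such that it buys from $k$ if $\pi_k\le\pi_j+t$, and from $j$ otherwise.*

**Proof.** Summing the inequalities of Definition 1 gives $|\pi_h-\pi_k|<|p_h-p_k|$ for all $h\ne k$. Hence no customer travels past a facility. The choice between $j$ and $k$ compares the integer $\pi_k-\pi_j$ with a constant. □

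We call customers of the first kind *captive*, and call $t$ a *threshold*. Conversely, thresholds can be prescribed freely.

**Proposition 2.** *Given price sets and a list of integer thresholds for each adjacent pair, one can construct in polynomial time a local market that realizes them. In this market no customer is ever indifferent, and every customer is at distance more than 1 from every facility.*

**Proof.** The condition $\pi_k\le\pi_{k+1}+t'$ is the negation of $\pi_{k+1}\le\pi_k-t'-1$. So we may write each condition as "buy from $k+1$ if and only if $\pi_{k+1}\le\pi_k+t$". Take $D$ larger than every $U_k$ and every $|t|+3$, set $p_k=kD$, and place the customer at $p_k+D/2+(2t+1)/4$. Its cost at $k+1$ minus its cost at $k$ is $\pi_{k+1}-\pi_k-t-\frac12$. □

From now on we describe instances by their thresholds. Let $U_{\max}=\max_kU_k$.

**Proposition 3.** *In a local market with any order of moves, Problem 1 can be solved in time polynomial in $U_{\max}$ and the input length, even with binary multiplicities.*

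**Proof.** Add fixed dummy facilities $0$ and $m+1$ that serve nobody, and let all fixed facilities move first. Call a pair $j<k$ a *gap* if both move before every facility between them. We show by induction on $k-j$ that the prices chosen inside a gap depend only on $(\pi_j,\pi_k)$. For each such price pair we tabulate these prices, the demand of $j$ on its right, and the demand of $k$ on its left.

For $k=j+1$, use Proposition 1. Otherwise let $h$ be the first mover inside the gap. Then $(j,h)$ and $(h,k)$ are gaps, and their tables give the revenue of $h$ for each triple $(\pi_j,\pi_h,\pi_k)$. Enumerating the triples yields the table of $(j,k)$. Only $O(m)$ gaps arise from $(0,m+1)$. □

For comparison with Section 5, we check that the hardness found by Arbib et al. (2020, Theorem 13) survives in local markets. A price ceiling takes the role of their second competing facility.

**Proposition 4.** *Maximizing the joint revenue of the free facilities in a local market is NP-hard.*

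**Proof.** We reduce from Subset Sum with weights $w_1,\dots,w_h$ within a factor 2 of each other and target $T\le\sum_kw_k$. This case is NP-hard. Indeed, given $g$ arbitrary weights, add a number $W$ larger than their sum and the target to each of them, append $g$ items of weight $W$, and add $gW$ to the target.

Put $\mu=2h$, $A_k=(h-k)(\mu+1)+\mu$ and $t_k=(A_k-1)w_k$. Facility $0$ has fixed price 0, and facility $k=1,\dots,h$ has price set $t_1+\dots+t_k+[0,T]$. Write $\Delta_k=\pi_k-\pi_{k-1}$. Between $k-1$ and $k$, place one customer who buys from $k$ when $\Delta_k\le t_k$, and $\mu$ customers who do so when $\Delta_k\le t_k+w_k$.

If $N_k$ customers are served by facilities $k,\dots,h$, the joint revenue is
$$\sum_kN_k\Delta_k=\pi_h+\sum_k(N_k-1)\Delta_k .$$
The factor $N_k-1$ equals $A_k$ for $\Delta_k\le t_k$, equals $A_k-1$ for $t_k<\Delta_k\le t_k+w_k$, and equals $A_k-1-\mu$ otherwise. Also $\Delta_k\le t_k+T\le(A_k-1+\mu)w_k$. Hence $(N_k-1)\Delta_k\le A_kt_k$, with equality exactly for $\Delta_k\in\{t_k,t_k+w_k\}$. The revenue therefore reaches $T+\sum_k(A_k+1)t_k$ if and only if some subset of the weights sums to $T$. □

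## 5. Local markets with an outward order

**Definition 2.** The order of moves is *outward* if each free facility has at most one free neighbour that moves before it. That neighbour is its *parent*.

The left-to-right order is outward. So is any order in which pricing spreads in both directions from one leader.

### 5.1. The reaction of one firm

Consider a firm with price set $\Pi$ whose parent charges $a\in\Pi'$, where $\Pi,\Pi'\subseteq[0,U]$ and $U\ge1$. The customers between the two have thresholds $t_1\ge\dots\ge t_c$. At price $\pi$ the firm serves
$$\lambda(a,\pi)=|\{i:\pi\le a+t_i\}|$$
of them. Let $r(\pi)$ be the number of its other customers. In this subsection $r$ is an **arbitrary** function from $\Pi$ to $\{0,\dots,n-c\}$. Define
$$V(a)=\max_{\pi\in\Pi}\ \pi\,\bigl(\lambda(a,\pi)+r(\pi)\bigr).\tag{1}$$
Let $\pi^*(a)$ be the least maximizer, and let $\lambda^*(a)=\lambda(a,\pi^*(a))$. The parent keeps $c-\lambda^*(a)$ customers on this segment. The revenue of each price is nondecreasing in $a$, and hence so is $V$.

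*Numerical example.* Place facilities at $0,30,60$ with price sets $[0,10]$, $[0,20]$, $\{0\}$, and customers at $15$, $19.5$, $42.5$. The left firm moves first. For the middle firm, $t_1=9$ and $t_2=0$, while $r(\pi)$ is 1 for $\pi\le5$ and 0 otherwise. Its reaction is as follows.

| $a$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\pi^*(a)$ | 5 | 5 | 11 | 12 | 13 | 5 | 5 | 16 | 17 | 9 | 10 |
| Leader's customers | 1 | 1 | 1 | 1 | 1 | 0 | 0 | 1 | 1 | 0 | 0 |

The equilibrium prices are 8 and 17. Note that the leader regains a customer by raising its price from 6 to 7.

Demand is thus not monotone. Moreover, each step of $r$ meets each threshold at some value of $a$, so one might expect the number of steps to multiply at every level. The next two lemmas exclude this. Call $a$ a *break point* if $a-1,a\in\Pi'$ and $\lambda^*(a)\ne\lambda^*(a-1)$.

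**Lemma 5.** *(Tightness) If $a$ is a break point and $l=\lambda^*(a)$, then $l\ge1$ and $\pi^*(a)=a+t_l$.*

**Proof.** Let $\pi=\pi^*(a)$ and suppose that $\lambda(a-1,\pi)=l$. Then $\pi$ earns $V(a)$ against $a-1$. No price earns more against $a-1$. Every lower price earns less, because it already does so against $a$. Hence $\pi^*(a-1)=\pi$ and $\lambda^*(a-1)=l$, a contradiction.

Therefore $\lambda(a-1,\pi)<l$. This means that $l\ge1$ and $a-1+t_l<\pi\le a+t_l$. □

**Lemma 6.** *(Smoothing) For every function $r$, the number of break points is $O(n^5\log(2nU))$.*

**Proof.** The *type* of a break point $a$ is the pair $(l,Q)$, where $l=\lambda^*(a)$ and $Q=l+r(\pi^*(a))$. By Lemma 5, $1\le l\le Q\le n$ and
$$V(a)=Q(a+t_l).\tag{2}$$
Consecutive break points have different values of $l$, and there are at most $n^4$ ordered pairs of types. It therefore suffices to show that two types $(l,Q)$ and $(l',Q')$ with $l\ne l'$ alternate only $O(n\log(2nU))$ times.

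By symmetry, assume that either $Q=Q'$ and $l<l'$, or $Q>Q'$. Let
$$b_1<b_1'<b_2<\dots<b_{h-1}'<b_h$$
be break points, with each $b_j$ of type $(l,Q)$ and each $b'_j$ of type $(l',Q')$. We bound $h$.

*Case 1: $Q=Q'$ and $l<l'$.* Let $\pi=\pi^*(b_j)$. Since $V$ is nondecreasing and the two demands are equal, $\pi\le\pi^*(b'_j)$. Against $b'_j$, the price $\pi$ thus attracts at least $l'+r(\pi)\ge Q+1$ customers. Hence
$$V(b_{j+1})\ge V(b'_j)\ge\pi(Q+1)\ge(1+1/n)\,V(b_j).$$
By (2), $V(b_2)>V(b_1)\ge0$, so $V(b_2)\ge1$. Since $V\le nU$, we get $h=O(n\log(2nU))$.

*Case 2: $Q>Q'$.* Consider the integers
$$d_j=Q(b_j+t_l)-Q'(b_j+t_{l'}).$$
They satisfy $d_{j+1}-d_j\ge b_{j+1}-b_j>0$. By (2) and the monotonicity of $V$,
$$Q(b_j+t_l)\le Q'(b'_j+t_{l'})\le Q(b_{j+1}+t_l).$$
The first inequality gives $d_j\le Q'(b'_j-b_j)$, and the second gives $-d_{j+1}\le Q'(b_{j+1}-b'_j)$. Therefore
$$\max\{d_j,-d_{j+1}\}\le n(b_{j+1}-b_j)\le n(d_{j+1}-d_j).\tag{3}$$
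So the positive terms of the increasing sequence $(d_j)$ grow by a factor of at least $1+1/n$ at each step. The absolute values of the negative terms do the same when read backwards. At most one term is zero. By (3), all terms except possibly the first and last have absolute value at most $nU$. Again $h=O(n\log(2nU))$. □

### 5.2. Solving Problem 1

We store a step function as a list of intervals on which it is constant.

**Lemma 7.** *If $r$ is given by $s$ intervals, the maximal intervals on which $\lambda^*$ is constant can be computed in time polynomial in $s$, $n$ and the length of the numbers. The same holds for $\pi^*(a)$ at any given $a$.*

**Proof.** Take as *candidates* the price $\min\Pi$, the right endpoints of the $s$ intervals, and the prices $a+t_i$. We claim that $\pi^*(a)$ is a candidate. If $V(a)=0$, it equals $\min\Pi$. Otherwise, raising it by one must either leave $\Pi$ or lose a customer, so it is a right endpoint or some $a+t_i$.

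Cut the $a$-axis at the $O(ns)$ points where a candidate $a+t_i$ meets a constant candidate. Treat each cut point as a cell of its own. Within a cell, the order, feasibility and demands of all candidates are constant, so their revenues are affine in $a$. Cut each cell again at the $O((n+s)^2)$ crossings of these affine functions. On every resulting cell the chosen candidate and $\lambda^*$ are constant. Evaluate $\lambda^*$ at one integer in each cell that contains one, and merge adjacent cells with equal values. □

**Theorem 8.** *For local markets with an outward order and individually listed customers, Problem 1 can be solved in polynomial time.*

**Proof.** Process the firms in reverse order of moves. We show by induction that, after any history, the price of a firm depends only on the price of its parent, and is constant if there is no parent. For each firm with a parent we compute its function $\lambda^*$.

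Consider firm $k$. Each neighbour other than its parent is either fixed or a later firm whose parent is $k$. In both cases the number of customers that $k$ serves on the common segment is a known function of $\pi_k$ alone. This function has at most $n$ steps for a fixed neighbour. For a later firm it has $O(n^5\log(2nU_{\max}))$ steps, by Lemma 6.

Add these functions and the number of captive customers to obtain $r$. Firm $k$ then faces problem (1), with $c=0$ if it has no parent. This proves the inductive claim, and Lemma 7 computes $\lambda^*$.

The bound on the size of $r$ is the same at every level, and all stored endpoints are integers in $[0,U_{\max}]$. The backward pass thus takes polynomial time. A forward pass evaluates $\pi^*$ once for each firm. □

## 6. Local markets beyond Theorem 8

We now show that neither the outward order nor the individual listing of customers can be dropped, unless P = PSPACE. In the instances of Sections 6.2–6.4, every price set has the form $[0,U_k]$.

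### 6.1. A sieve problem

An instance of Sieve consists of an integer $\ell\ge100$ and positive integer *shifts* $s_1,\dots,s_q$, all in binary. Define sets of integers by
$$S_1=[0,\ell)\cup[3\ell,4\ell)\cup[9\ell,10\ell),\qquad S_{i+1}=\{\xi\in S_i:\ \xi+s_i\notin S_i\}.\tag{4}$$
The question is whether $0\in S_{q+1}$.

In the *subset-sum game* we are given, in binary, a target $T$ and an even number $h$ of pairs $\{u_j,v_j\}$ of natural numbers. Two players alternate, and move $j$ picks a number from pair $j$. The second player wins if the picked numbers sum to $T$. Deciding whether the second player has a winning strategy is PSPACE-complete (Fearnley & Jurdziński, 2015, Lemma 2 of the arXiv version).

**Lemma 9.** *Sieve is PSPACE-hard.*

**Proof.** Take a subset-sum game and an integer $w\ge100$ larger than $T+\sum_j(u_j+v_j)$. Put $G_h=\{T\}$ and
$$G_{j-1}=\{x\in[0,w):\ x+u_j\notin G_j,\ x+v_j\notin G_j\}.$$
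By backward induction, a sum $x$ reachable in $j$ moves lies in $G_j$ exactly when the player next in turn loses. Hence the second player wins if and only if $0\in G_0$.

Let $c_0=0$ and $c_j=c_{j-1}+2(h+j)$ for $j=1,\dots,h$, and set $\ell=(c_h+1)w$. Call $[cw,(c+1)w)$ *cell $c$*, and call cell $c_j$ *register $j$*. Registers have even cell numbers. The difference $c_j-c_{j-1}$ occurs for no other pair of registers, because consecutive differences are distinct and at most $4h$, while all other differences exceed $4h$. We apply shifts in three stages.

1. Apply the shift $6\ell-w$. It reduces the middle interval of $S_1$ to $I=[3\ell,3\ell+w)$ and changes nothing else.

2. For $0\le b\le\ell$, the shift $3\ell-b$ leaves $I$ intact, and removes from $[0,\ell)$ exactly the remaining points of $[b,b+w)$. Use such shifts to empty every cell of $[0,\ell)$ that is not a register. Then use $b=c_hw+T-w$ and $b=c_hw+T+1$. Register $h$ now holds a translate of $G_h$, and the other registers are full.

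3. For $j=h,\dots,1$, apply the shifts $(c_j-c_{j-1})w+u_j$ and $(c_j-c_{j-1})w+v_j$. Both are smaller than $\ell$, so points of $[0,\ell)$ can be removed only by other points of $[0,\ell)$. A point of register $i$ is sent to cell $c_i+c_j-c_{j-1}$ or to the next cell, and can land in a register only if $i=j-1$. The two shifts thus turn register $j-1$ into a translate of $G_{j-1}$ and leave the other registers unchanged.

After these $O(h^2)$ shifts, the point 0 survives if and only if $0\in G_0$. □

### 6.2. A firm that moves after both neighbours

The next construction perturbs the familiar equal-revenue demand curve. It lets a firm compare the prices of its two neighbours.

**Lemma 10.** *(Ladder) Let a firm $M$ move after both its neighbours, whose prices are $x\in[0,K]$ on the left and $y\in[0,U]$ on the right, with $U\ge1$. Let $\tau_1,\dots,\tau_4$ be integers with $\tau_{j+1}-\tau_j\ge200U$. Let $g_j,f_j$ be positive integers with*
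$$(g_1+f_1,\dots,g_5+f_5)=(40,20,10,5,5).$$
*One can construct in polynomial time a price ceiling for $M$, together with $\sum g_j$ customers on its left and $\sum f_j$ on its right, with the following property. If*
$$J=|\{j\le4:\ x\ge2y+\tau_j\}|,$$
*then $M$ leaves $g_1+\dots+g_J$ customers to its left neighbour and $f_1+\dots+f_J$ to its right neighbour.*

**Proof.** Let $(Q_1,\dots,Q_5)=(80,40,20,10,5)$, so that $Q_j=\sum_{i\ge j}(g_i+f_i)$. Set
$$\beta_j=4^{j-1}U,\qquad\alpha_1=2U,\qquad\alpha_{j+1}=2\beta_j+1-\tau_j .$$
Let $E$ bound all possible values of $|x+\alpha_j|$ and $|y+\beta_j|$. Let $R$ be a multiple of 80 larger than $2\cdot80^2E$, and give $M$ the ceiling $R$. Group $j$ consists of

- $g_j$ customers on the left, who buy from $M$ at prices up to $R/Q_j+x+\alpha_j$;
- $f_j$ customers on the right, who buy from $M$ at prices up to $R/Q_j+y+\beta_j$.

These reservation prices lie strictly between 0 and $R$, and those of group $j$ are below those of group $j+1$. An optimal price is one of them. The smaller reservation price of group $j$ attracts exactly groups $j,\dots,5$ and earns $R+\phi_j\ge R-80E$, where
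$$\phi_j=Q_j\min\{x+\alpha_j,\ y+\beta_j\}.$$
The larger one, if different, earns at most $(Q_j-1)(R/Q_j+E)<R-80E$. It remains to show that $k=J+1$ is the least maximizer of $\phi_j$.

Put $C_j=Q_j(y+\beta_j)$, so that $\phi_j\le C_j$ and $\phi_1=C_1>0$. Since $2\beta_j>y$, the $C_j$ are strictly increasing. Consequently
$$\phi_{j+1}>C_j\iff x+\alpha_{j+1}>2(y+\beta_j)\iff x\ge2y+\tau_j.\tag{5}$$
For $i<k$, (5) gives $\phi_k>C_{k-1}\ge\phi_i$. In all cases $\phi_k>0$.

Now let $i>k$, so that $k\le4$ and $x+1\le2y+\tau_k$. If $i\ge k+2$, then
$$x+\alpha_i\le2y+2\beta_{i-1}-200U\le(2+128-200)U<0,$$
and $\phi_i<\phi_k$. If $i=k+1$, then $\phi_i\le C_k$ by (5), which suffices when $\phi_k=C_k$. Otherwise $k\ge2$ and $x+\alpha_k<y+\beta_k$. Since $\alpha_{k+1}-\alpha_k\le2\beta_k-200U$, we get
$$x+\alpha_{k+1}<U+3\beta_k-200U<0,$$
and again $\phi_i<\phi_k$. □

Both reductions end, on the right, with the same *end block*, which has an integer parameter $P\ge10\ell$. It consists of a firm $Y_0$ with ceiling $2P$, a ladder firm that moves last, and a fixed facility with price 0. The ladder uses $K=2P$, $U=1$, $g_j=1$ for all $j$, and
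$$\tau=(P+\ell,\ P+4\ell,\ P+10\ell,\ 3P).$$
Five customers lie between $Y_0$ and the ladder firm. At price $y$, firm $Y_0$ serves $r_0(y)=|\{j\le3:y\ge\tau_j\}|$ of them. Hence, for $0\le\xi\le P-\ell$,
$$r_0(P+\xi+\ell)>r_0(P+\xi)\iff\xi\in S_1.\tag{6}$$
We write $s_0=\ell$.

### 6.3. Problem 2 with a nearly left-to-right order

The next lemma forces a firm to choose between two prices that track the price of an earlier firm. Its choice is reported back through the earlier firm's demand.

**Lemma 11.** *(Gate) Let $X,Z,M,Y$ be consecutive firms from left to right, moving in the order $X,Y,Z,M$. Let $s\ge1$, let $P\ge200s$ be even, and let $X$ and $Y$ have ceiling $2P$. Suppose that, in equilibrium play after any history, the number of customers $Y$ serves on its right is a function $r(y)$ of its own price. Suppose also that $0\le r\le11$ and $\max r-\min r\le4$.*

*One can construct in polynomial time, from $P$ and $s$ alone, ceilings for $Z$ and $M$ and 95 customers between $X$ and $Y$ with the following property. If $X$ charges $a$ and $z=\lfloor(a+P)/2\rfloor$, then $X$ serves 9 customers on its right if $r(z+s)>r(z)$, and 11 otherwise.*

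**Proof.** Let $H=10^5P$, and give $Z$ the ceiling $K=H+2000P$. Make $M$ a ladder with
$$U=2P,\qquad\tau_j=H+400Pj,\qquad g=(5,3,2,4,4),\qquad f=(35,17,8,1,1).$$
Between $X$ and $Z$, place four groups of sizes $6,3,2,4$. Group $j$ buys from $Z$ when the price $x$ of $Z$ satisfies
$$x\le x_j:=a+P+\tau_j+2\delta_j,\qquad(\delta_1,\dots,\delta_4)=(-1,\ s-1,\ s,\ 0).$$

*The choice of $Z$.* Let $Y$ charge $y$. By Lemma 10, the demand of $Z$ is
$$14+\mathbf 1[x\le x_1]+\sum_{j=1}^4g_j\bigl(\mathbf 1[x\le x_j]+\mathbf 1[x\ge2y+\tau_j]-1\bigr).$$
Both $x_j$ and $2y+\tau_j$ lie in $[\tau_j,\tau_j+4P]$. These four ranges are disjoint and contained in $[H,K]$, and the $j$th summand vanishes outside the $j$th range.

Call $[2y+\tau_j,x_j]$ *window $j$*. It is nonempty exactly when $y\le z+\delta_j$. On windows $1,2,3,4$ the demand is $20,17,16,18$, respectively. Outside the windows it is at most 15, with equality exactly when $x\le x_1$.

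The highest price with maximum demand is therefore $x_j$, where $j$ is the first nonempty window in the order $1,4,2,3$. If all windows are empty, it is $x_1$. This price is the unique optimum of $Z$, because it is at least $H$ and $(D-1)K<DH$ for every demand $1\le D\le20$. Table 2 follows.

**Table 2.** Outcome between $X$ and $Y$ as a function of $y$.

| Price of $Y$ | Price of $Z$ | $J$ | Customers of $X$ | Customers of $Y$ |
|---|---|---|---|---|
| $y<z$ | $x_1$ | 1 | 0 | 35 |
| $y=z$ | $x_4$ | 4 | 11 | 61 |
| $z<y<z+s$ | $x_2$ | 2 | 6 | 52 |
| $y=z+s$ | $x_3$ | 3 | 9 | 60 |
| $y>z+s$ | $x_1$ | 0 | 0 | 0 |

*The choice of $Y$.* We have $P/2\le z$ and $z+s\le1.01z\le2P$. The price $z$ earns $(61+r(z))z$. A lower price earns less than $46z$, and a price above $z+s$ earns at most $22P<61z$.

A price in $(z,z+s]$ beats $z$ if its demand is at least $61+r(z)$. Otherwise it is strictly worse, since $1.01(60+r(z))<61+r(z)$. For $z<y<z+s$ the demand is at most $56+r(z)$, and at $z+s$ it is $60+r(z+s)$. So $Y$ charges $z+s$ if $r(z+s)>r(z)$, and $z$ otherwise. Table 2 gives the claim. □

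**Theorem 12.** *Problem 2 is PSPACE-complete for local markets with individually listed customers. This holds even if at most 75 customers lie between adjacent facilities and each firm's turn differs by at most two from its rank on the line.*

**Proof.** Membership is Observation 1. Given a Sieve instance, let
$$P=200\cdot2^{q+1}\max_{0\le i\le q}s_i.$$
From left to right, place a leader with ceiling 1 and firms $Y_{q+1},\dots,Y_0$ with ceiling $2P$. Firm $Y_0$ begins an end block with parameter $P$. For $0\le i\le q$, put a gate with shift $2^is_i$ between $Y_{i+1}$ and $Y_i$. Between the leader and $Y_{q+1}$, place 11 customers who buy from $Y_{q+1}$ when its price is at most the leader's price plus $P-1$.

With the firms numbered from the left, the order of moves is
$$1,\ 2,\quad5,3,4,\quad8,6,7,\quad\dots,$$
followed by the ladder firm of the end block. The largest number of customers on one segment is 75, on the last segment.

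Apply Lemma 11 from right to left. For $i\ge1$, the demand of $Y_i$ on its right is a function $r_i$ of its own price, with values in $\{9,11\}$. We claim that, for $1\le i\le q+1$ and integers $0\le\xi\le P/2^i$,
$$r_i(P+2^i\xi)=9\iff\xi\in S_i.\tag{7}$$
Let $0\le i\le q$ and $0\le\xi\le P/2^{i+1}$, so that $\xi+s_i\le P/2^i$. By Lemma 11, $r_{i+1}(P+2^{i+1}\xi)=9$ exactly when
$$r_i\bigl(P+2^i(\xi+s_i)\bigr)>r_i(P+2^i\xi).$$
For $i=0$ this means $\xi\in S_1$, by (6). For $i\ge1$ it means, by induction, that $\xi\in S_i$ and $\xi+s_i\notin S_i$. This proves (7). In particular $r_{q+1}(2P)=11$, since $P/2^{q+1}\ge10\ell$.

The leader can earn something only by charging 1, so suppose it does. Then $Y_{q+1}$ earns $22P$ at price $2P$, and less at every other price except possibly $P$. At $P$ it earns $(11+r_{q+1}(P))P$.

If $0\notin S_{q+1}$, this equals $22P$. By Assumption 2, firm $Y_{q+1}$ charges $P$, and the leader sells nothing. If $0\in S_{q+1}$, it equals $20P$. Then $Y_{q+1}$ charges $2P$, and the leader serves 11 customers. □

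### 6.4. Problem 2 with binary multiplicities

The bound in Lemma 6 is polynomial in $n$ rather than in $\log n$. With exponentially many customers, a single firm can do the work of a gate.

**Theorem 13.** *With binary multiplicities, Problem 2 is PSPACE-complete for local markets in which the firms move from left to right.*

**Proof.** Membership is Observation 1. Given a Sieve instance, let $\sigma=s_0+\dots+s_q$. Define
$$P_i=(16\sigma^2)^{i+1}\ \ (0\le i\le q),\qquad P_{q+1}=1,\qquad\nu_0=15,\qquad\nu_{i+1}=6\nu_iP_i .$$
These numbers have polynomial length.

Place consecutive firms $Y_{q+1},\dots,Y_0$ from left to right. The leader $Y_{q+1}$ has ceiling 1, and every other $Y_i$ has ceiling $2P_i$. Firm $Y_0$ begins an end block with parameter $P_0$. For $0\le i\le q$, write $a$ for the price of $Y_{i+1}$ and put $z=a-P_{i+1}+P_i$. Between $Y_{i+1}$ and $Y_i$, place

- $s_i\nu_i$ customers who buy from $Y_i$ at prices up to $z$;
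- $N_i=\nu_i(P_i-1)$ customers who buy from $Y_i$ at prices up to $z+s_i$.

As in Theorem 8, the demand of $Y_i$ on its right is a function $r_i$ of its own price. Counting the customers on that segment gives $r_i\le\nu_i/3$. We claim that, for $0\le i\le q$ and $0\le\xi\le s_{i+1}+\dots+s_q$,
$$r_{i+1}(P_{i+1}+\xi)=\begin{cases}s_i\nu_i&\text{if }\xi\in S_{i+1},\\0&\text{otherwise.}\end{cases}\tag{8}$$

We use induction on $i$. Here $z=P_i+\xi$ and $z+s_i\le2P_i$. At any price, $Y_i$ earns at most $2P_i\nu_i/3<N_i$ on its right. On its left, every price other than $z$ and $z+s_i$ earns at least $N_i$ less than one of these two. So $Y_i$ charges $z$ or $z+s_i$. Its gain from choosing the latter is
$$z\bigl(r_i(z+s_i)-r_i(z)\bigr)-\eta,\qquad\text{where }\ \eta=s_i\bigl(\nu_i(\xi+1)-r_i(z+s_i)\bigr).$$
We have $0<\eta\le\sigma^2\nu_i$.

If $\xi\notin S_{i+1}$, then $r_i(z+s_i)\le r_i(z)$, by (6) for $i=0$ and by induction otherwise. The gain is negative, so $Y_i$ charges $z$ and leaves nobody to $Y_{i+1}$.

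If $\xi\in S_{i+1}$ and $i=0$, the first term of the gain is at least $P_0>\sigma^2\nu_0$. If $\xi\in S_{i+1}$ and $i\ge1$, it is at least $P_i\nu_{i-1}=\frac{16}{6}\sigma^2\nu_i$. In both cases the gain is positive, so $Y_i$ charges $z+s_i$ and leaves $s_i\nu_i$ customers to $Y_{i+1}$.

This proves (8). Taking $i=q$ and $\xi=0$, the leader sells at price 1 if and only if $0\in S_{q+1}$. □

### 6.5. Removing the price ceilings

A competitor with given prices can take the place of the ceilings. The resulting markets are no longer local.

**Corollary 14.** *Suppose that every firm may charge any non-negative integer and that at least one facility is fixed. Then Problem 2 is PSPACE-complete in each of the following cases:*

1. *customers are listed individually, and each firm's turn differs by at most two from its rank among the firms;*
2. *multiplicities are binary, and the firms move from left to right.*

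**Proof.** A firm sells nothing if its price exceeds that of a fixed facility by more than the distance between them. By Assumption 2 it never chooses such a price. The equilibrium is thus well defined, and Observation 1 applies.

For hardness, realize an instance of Theorem 12 or 13 by Proposition 2. Replace each firm's ceiling $U_k$ by two fixed facilities at $p_k\pm1$ with price $U_k+1$. For every customer $i$, the better of these two costs $U_k+|p_k-p^i|$.

If $\pi_k>U_k$, firm $k$ sells nothing, so such a price is never chosen. If $\pi_k\le U_k$, the two new facilities sell nothing, by Assumption 3. Backward induction therefore gives the same prices and revenues as before. □

The reductions separate zero revenue from positive revenue. In the settings of Theorems 12 and 13 and Corollary 14, the value of the leader's revenue therefore cannot be approximated within any finite factor in polynomial time, unless P = PSPACE.

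## 7. Conclusions

In a local market on a line, the number of decision levels is a poor guide to difficulty. With individually listed customers, one owner of many facilities faces an NP-hard problem. Separate owners who move outward along the road play a game that is solvable in polynomial time. If they depart from that order by at most two places, the game is PSPACE-complete.

Two restrictions deserve further study. First, Theorem 8 needs locality. Without it, a firm may take customers from several predecessors, and its reaction no longer depends on a single earlier price. We do not know the complexity of the left-to-right game with individually listed customers in that case. Second, our hardness proofs use exponentially many admissible prices. Proposition 3 shows that this is unavoidable in local markets, unless P = PSPACE. Whether undercutting makes the game hard with polynomially many prices remains open.
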